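# Odd loops identify treatment effects in additive networks of selectively published two-arm trials, without an external anchor

Claude

*Autonomous unpublished manuscript*

**One-sentence summary:** When two-arm trials follow a common additive model and publication depends only on the reported contrast, a connected evidence network identifies all of its mean treatment effects exactly when it contains a loop of odd length.

---

**Abstract.** Reference-anchored meta-analysis corrects publication selection by importing the distribution of control outcomes from outside the literature. We determine when a network of two-arm trials can do without that import. Each arm mean is modeled as the sum of a trial level, a treatment-specific component and normal sampling error. The three are independent, and their distributions do not depend on the comparison. The first two are arbitrary apart from an exponential moment. Each comparison has its own unknown publication rule, which may be any function of the reported contrast. We prove that published arm means identify all mean effects in a connected network if and only if it contains an odd cycle. No registry, completeness condition or variation in trial size is needed. Under an aperiodicity condition, an odd cycle also identifies the pre-publication distributions and the relative publication rules, while a network without one lacks exactly one number. We construct intervals with finite-sample coverage that shrink uniformly over classes with bounded tails, noise levels and publication rates exactly when an odd cycle is present. For jointly normal arms with unrestricted dependence, we give the identified set and exact inference.

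## Introduction

A trial can be missing from a meta-analysis because of what it found. If the publication rule is unrestricted, the published effect estimates say nothing about the mean effect, because any pre-publication density can be reweighted into the one observed. Every correction therefore needs something more.

Dan, Nakano and Hoshino (*1*) find it in the control arm. They compare published control means with an external reference distribution, building on the theory of shadow variables (*2*, *3*). Their argument needs a completeness condition. To be read as a correction for publication, it also needs the reference to describe the trials that were actually completed. Such a reference can be hard to obtain, and for their antidepressant benchmark it was built from trial control arms. That benchmark, however, comes from a large network of comparisons (*4*), in which the same treatment appears against several opponents and is distorted differently against each. This raises the question of whether the comparisons can anchor one another.

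Here we show that they can. We use the two-way model of network meta-analysis (*5*) with its normality assumptions on the random effects removed. In that model, with exponential moments and with selection acting on the contrast alone, a connected network of two-arm trials identifies all mean effects exactly when it is not bipartite. A star of placebo-controlled comparisons never suffices. The same star with one head-to-head comparison added always does.

Earlier corrections restrict the publication rule or add data. Andrews and Kasy (*6*) obtain nonparametric identification from replications, or from standard errors that vary independently of the effects when selection acts through the *z*-statistic. Chen *et al.* (*7*) assume that the rule is constant on a known region. Corrections designed for networks use regressions on precision or parametric selection models (*8*, *9*), in some cases fitted with registry records (*10*). We leave the shape of every rule free. The price is a model for the arms, and in particular the assumption that trial populations do not differ systematically between comparisons.

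# Results

## Trial levels carry information that selection on the contrast cannot erase

A completed trial of treatments $u$ and $v$ yields arm means

$$X_u=\mu+\xi_u,\qquad X_v=\mu+\xi_v .$$

Here $\mu$ is the level of the trial, and $\xi_v$ collects the effect of $v$, its heterogeneity and its sampling error. The three terms are independent. Publication depends on $Y=X_u-X_v$. It therefore changes the distribution of $Y$ and leaves the distribution of the arms *given* $Y$ intact.

The mechanism is visible when all $\xi_v$ are normal with one variance. The average $M=(X_u+X_v)/2$ is then independent of $Y$. Its published mean is $(d_u+d_v)/2$, where $d_v=\mathbb E X_v$, under every publication rule. The three comparisons of a triangle give three such sums, and these determine $d_1,d_2,d_3$. For example, $2(\bar M_{13}-\bar M_{23})$ is unbiased for $d_1-d_2$. This is Yates's inter-block estimator (*11*), used here for its immunity to selection.

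That argument is special to normality. By the Darmois–Skitovich theorem (*12*), $\xi_u+\xi_v$ and $\xi_u-\xi_v$ are independent only when both terms are normal. In general, selection distorts the trial averages too, by amounts that depend on one unknown function per comparison.

## Parity decides identification for heterogeneity of any shape

The conclusion survives nevertheless. Under the additive model with exponential moments, an odd cycle identifies every mean effect in a connected network. It also identifies the difference between two treatments in every higher cumulant (Theorem 1).

The converse comes from an exponential tilt. Multiplying the density of $\xi_u$ by $e^{tx}$ and that of $\xi_v$ by $e^{-tx}$ multiplies their joint density by $e^{tY}$, which a publication rule can absorb. To be invisible in every comparison, the tilt must change sign across every edge. A bipartite network allows this and an odd cycle does not.

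The difficulty is that tilts are not the only invisible changes. We do not classify the others. We show that two comparisons sharing a treatment obey an identity from which both the shared treatment and the trial level cancel. That identity is rigid enough to fix the effects (S1).

## An odd loop frees the external reference to serve as a target

More is identified when the population is *aperiodic* (M2). For example, this holds if two treatments joined by a walk of even length have normal $\xi$ with different variances. An odd cycle then identifies the whole pre-publication distribution of each comparison, and each publication rule up to scale (Theorem 2).

The control distribution of completed trials, an input in (*1*), thus becomes an output. Write $C=X_0$ for the placebo arm and $Y=X_v-X_0$. The target effect of (*1*),

$$\Delta^*=\int \mathbb E[Y\mid C=c]\,m^*(dc),$$

is identified for every target $m^*$ for which it exists, whether or not the completed trials resemble that target. Publication bias and target mismatch are then separately identified.

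In an aperiodic bipartite network the tilt is the only ambiguity. An external anchor then has exactly one number to supply, and the pre-publication mean of a single arm is enough.

> **Box 1 | What a connected network identifies under Assumptions 1 and 2.** **Odd cycle:** all mean effects and all differences of cumulants. **Odd cycle, aperiodic population:** also the pre-publication distributions and the relative publication rules. **No odd cycle:** no directly compared mean effect. **No odd cycle, aperiodic population:** the pre-publication distributions up to one tilt parameter. **Never identified:** absolute publication rates.

## Valid intervals shrink exactly when an odd loop is present

Inverting a test of the conditional distributions gives an interval with guaranteed coverage at every sample size. Fix bounds on the latent tails and the noise levels, and a lower bound on the publication rates. Over that class, the expected length tends to zero uniformly if the network has an odd cycle. If it has none, every valid interval for a directly compared effect stays long somewhere in the class, however many trials are published (Theorem 3).

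## Under normal effect modification, the network reports when it fails

The additive model restricts how effects vary with severity. For jointly normal arms this restriction can be removed. Regress one arm on the contrast within each comparison. The slopes are unaffected by selection, and they form a matrix whose kernel is exactly the set of unidentified directions (Theorem 4). An odd cycle still suffices when all slopes lie strictly between 0 and 1, and it suffices for almost every covariance matrix. The smallest singular value of this matrix plays the role that the first-stage $F$ plays in (*1*).

## Discussion

Loops in an evidence network are ordinarily used to check that direct and indirect contrasts agree. Under the present model they have a second use. The arm levels around an odd loop remove publication bias, even if each comparison is censored in a different direction and only significant results ever appear.

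Several ingredients are classical. The invariance of a regression under selection on its regressor goes back to Pearson and Lawley (*13*) and underlies (*2*). Without selection, the additive model is the one identified by Kotlarski (*14*). Our cancellation step resembles the passage from star–triangle relations to commuting operators in statistical mechanics (*15*). To our knowledge, the odd-cycle criterion under unrestricted selection and nonparametric heterogeneity is new.

The main limitation is the common distribution of trial levels. Between-trial information is not protected by randomization and can be seriously biased (*16*). In the equal-variance normal triangle, shifting the level of comparison $uv$ by $\kappa_{uv}$ biases the estimate of $d_1-d_2$ by $2(\kappa_{13}-\kappa_{23})$. Some assumption of this kind is therefore unavoidable, although M2 gives two relaxations. Precision also suffers, because the between-trial variance of $\mu$ does not cancel.

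We do not obtain a convergence rate or a practical algorithm for the nonparametric interval. Multi-arm trials and selective outcome reporting are not treated, and no data are analyzed.

# Materials and Methods

## M1. Study-level model and estimands

Let $G=(V,E)$ be a finite connected simple graph with at least one edge. Vertices are treatments and edges are comparisons.

**Assumption 1 (additive arms).** A completed trial of $\{u,v\}\in E$ has arm means $X_u=\mu+\theta_u+\varepsilon_u$ and $X_v=\mu+\theta_v+\varepsilon_v$, with the five variables independent. The law of $\mu$ is the same for all comparisons. The laws of $\theta_v$ and $\varepsilon_v\sim N(0,\sigma_v^2)$, where $\sigma_v>0$, depend only on $v$. The moment generating functions of $\mu$ and of each $\theta_v$ are finite near zero.

**Assumption 2 (exclusion).** Published trials are independent. The law of a published trial of $\{u,v\}$ has density $\pi_{uv}(Y)/\mathbb E\pi_{uv}(Y)$ relative to the completed-trial law. Here $Y=X_u-X_v$, and $\pi_{uv}\ge0$ is measurable with $0<\mathbb E\pi_{uv}(Y)<\infty$.

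A rule with $\pi_{uv}\le1$ is a publication probability. Rules may vanish on whole regions and need not be monotone.

A *population* $P$ specifies the laws in Assumption 1, all of which are unknown. Put

$$\xi_v=\theta_v+\varepsilon_v,\qquad \Delta_{uv}=\mathbb E\xi_u-\mathbb E\xi_v,\qquad \psi_v(\omega)=\mathbb E e^{i\omega X_v}.$$

A quantity is *identified* at $(P,\pi)$ if it takes the same value under every $(\tilde P,\tilde\pi)$ that satisfies both assumptions and has the same published laws.

All statements refer to one stratum of design covariates, including per-arm sample size, and $G$ is the network in that stratum. Populations and rules may differ freely between strata, so genuine small-study effects are allowed. Averaging over strata requires their pre-publication frequencies from another source.

## M2. Identification: the odd-cycle criterion, and what an anchor adds

If $G$ is bipartite with sides $V_+$ and $V_-$, define $P^t$ by keeping the law of $\mu$ and multiplying the density of $\xi_v$ by $e^{\pm tx}$ for $v\in V_\pm$. This is defined whenever the products can be normalized.

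**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) If $G$ contains an odd cycle, then $\psi_u/\psi_v$ is identified for all $u,v\in V$ at every $(P,\pi)$. Hence so are $\Delta_{uv}$ and the differences between corresponding cumulants of $X_u$ and $X_v$.*

*(b) If $G$ is bipartite, then for every $(P,\pi)$ and all small $|t|$, the population $P^t$ with suitable rules has the same published laws. For $u\in V_+$ and $v\in V_-$, the effect $\Delta_{uv}(P^t)$ is strictly increasing in $t$. Restricting rules to probabilities does not help: a confidence set for $\Delta_{uv}$ with coverage $1-\alpha$ for all populations and all rules bounded by 1 contains each such $\Delta_{uv}(P^t)$ with probability at least $1-\alpha$ under $(P,\pi)$.*

Call $P$ *aperiodic* if, for some $u,v$ joined by a walk of even length, the function $|\psi_u/\psi_v|$ has no positive period. Constant functions count as periodic throughout. In a connected graph with an odd cycle, any two vertices are joined by an even walk.

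**Theorem 2.** *Let Assumptions 1 and 2 hold and let $P$ be aperiodic.*

*(a) If $G$ contains an odd cycle, the completed-trial law of $(X_u,X_v)$ is identified on every edge. So is $\pi_{uv}$, up to a constant factor and a null set.*

*(b) If $G$ is bipartite, every population that can produce the same published laws has the completed-trial laws of $P^t$ for a single $t$. Knowledge of $\mathbb E X_v$ for one $v$ then gives the conclusions of (a).*

Aperiodicity cannot simply be deleted. In the equal-variance normal model, $\operatorname{Var}\mu$ and $\operatorname{Var}\xi$ can be traded against each other with $\operatorname{Var}\mu+\tfrac12\operatorname{Var}\xi$ held fixed.

**Two relaxations.** First, publication may also depend on $\mu$ through a bounded factor common to all comparisons. Such a factor only reweights the law of $\mu$, so Theorem 1(a) is unaffected.

Second, placebo-controlled trials may have their own law of $\mu$. Suppose the head-to-head network is connected and has an odd cycle. Suppose also that two of its treatments, 1 and 2, are tested against placebo and have normal $\xi_1,\xi_2$ with different variances. Theorem 1(a) identifies $\Delta_{12}$. On the placebo star, Theorem 2(b) leaves only a tilt, and the tilt moves $\Delta_{12}$ by $\pm t(\operatorname{Var}\xi_1-\operatorname{Var}\xi_2)$. Hence $t=0$, and the placebo-controlled effects are identified.

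## M3. Intervals by test inversion

Fix $K\ge2$ and $0<\alpha<1/2$. Let $\mathcal P_K$ contain the populations with

$$\mathbb E e^{|\mu|/K}\le2,\qquad \mathbb E e^{|\theta_v|/K}\le2,\qquad 1/K\le\sigma_v\le K\qquad(v\in V).$$

Let $\mathcal M_K$ contain the pairs $(P,\pi)$ with $P\in\mathcal P_K$, and with $\pi_e\le1$ and $\mathbb E\pi_e(Y)\ge1/K$ on every edge.

Orient each edge $e=(u,v)$ and observe $n$ published trials on it. Let $\hat\nu_e$ be the empirical law of $(X_u,Y)$. For a candidate population $Q$, write $c_e^Q(s\mid y)=\mathbb E_Q[e^{isX_u}\mid Y=y]$. With $\gamma$ the standard normal law on $\mathbb R^2$, define an integrated conditional-moment statistic in the manner of (*17*):

$$D(Q,\nu)=\sum_{e\in E}\int\left|\int e^{iry}\{e^{isx}-c_e^Q(s\mid y)\}\,\nu_e(dx,dy)\right|^2\gamma(ds,dr).$$

For any two treatments $u,v$, let $I_n$ be the convex hull of

$$\{\Delta_{uv}(Q):\ Q\in\mathcal P_K,\ D(Q,\hat\nu)\le |E|/(\alpha n)\}.$$

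**Theorem 3.** *Let Assumptions 1 and 2 hold.*

*(a) $I_n$ has coverage at least $1-\alpha$ for every $n$, every $P\in\mathcal P_K$ and all rules. If $G$ contains an odd cycle, its expected length tends to zero uniformly over $\mathcal M_K$.*

*(b) If $G$ is bipartite and $u,v$ lie on opposite sides, every interval with coverage $1-\alpha$ over $\mathcal M_K$ has worst-case expected length at least $1-2\alpha$, for every $n$.*

## M4. Normal arms with unrestricted dependence

Replace Assumption 1 by the following. The arms of a completed trial are two coordinates of $X\sim N(d,\Sigma)$ on $\mathbb R^V$, where $d$ and the positive definite matrix $\Sigma$ are unknown. For $e=(u,v)$ put $b_e=\operatorname{Cov}(X_u,Y)/\operatorname{Var}Y$, and define a matrix $H$ by

$$(Hz)_e=(1-b_e)z_u+b_ez_v .$$

With $n\ge3$ published trials per edge, regress $X_u$ on $Y$ by least squares. Let $\hat a_e$, $\hat b_e$ and $s_e$ be the intercept, slope and residual standard error. Put

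$$T_e(z)=\frac{\hat a_e+\hat b_e(z_u-z_v)-z_u}{s_e\sqrt{1/n+(z_u-z_v-\bar Y_e)^2/\sum_k(Y_{e,k}-\bar Y_e)^2}} .$$

Let $\mathcal C_n=\{z:\max_e|T_e(z)|\le q_n\}$, where $\Pr(|t_{n-2}|\le q_n)=(1-\alpha)^{1/|E|}$.

**Theorem 4.** *In this normal model, let Assumption 2 hold.*

*(a) $H$ is identified, and the identified set for $d$ is $d+\ker H$. All differences $d_u-d_v$ are identified if and only if $\ker H=\{0\}$.*

*(b) If $G$ has an odd cycle, then $\ker H=\{0\}$ whenever all $b_e\in(0,1)$, and also for Lebesgue-almost every $\Sigma$. If $G$ is a triangle, regard the centered arms as three points in $L^2$. Then $\ker H\ne\{0\}$ exactly when their minimum-variance affine combination lies on the circle through them.*

*(c) $\mathcal C_n$ covers $d$ with probability exactly $1-\alpha$. If $\ker H=\{0\}$ and the rules are bounded, its diameter is $O_P(n^{-1/2})$.*

# Supplementary Text

## S1. Proofs of Theorems 1 and 2

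**Setup.** Let $p_v$ be the density of $\xi_v$, and write

$$B_v(\omega)=\int e^{-i\omega x}p_v(x)\,dx,\qquad \varphi(s)=\mathbb E e^{is\mu},\qquad e_\omega(y)=e^{i\omega y}.$$

Then $p_v*e_\omega=B_v(\omega)e_\omega$ and $\psi_v(\omega)=\varphi(\omega)B_v(-\omega)$. For an ordered edge $(u,v)$ put

$$J_{uv}(s,y)=\varphi(s)\int e^{isx}p_u(x)p_v(x-y)\,dx .$$

The density of $Y$ is $f_{uv}=J_{uv}(0,\cdot)$, and $c_{uv}(s\mid y)=J_{uv}(s,y)/f_{uv}(y)$. Tildes refer to a second population $\tilde P$. Set

$$w_{uv}=\tilde f_{uv}/f_{uv},\qquad \ell_{uv}=w_{uv}'/w_{uv}.$$

**Lemma S1 (regularity).** *Each $p_v$ is a positive Schwartz function, and $J_{uv}(s,\cdot)$ is entire. The functions $\varphi$ and $B_v$ are analytic in a strip around the real axis and have isolated zeros. Moreover $|\ell_{uv}(y)|\le C(1+|y|)$.*

*Proof.* The density $p_v$ is a normal mixture. It is therefore positive and extends to an entire function bounded on horizontal strips, which makes $J_{uv}(s,\cdot)$ entire. Its transform $B_v$ is a Gaussian times a function with bounded derivatives of all orders, so $p_v$ is Schwartz. Exponential moments give analyticity in a strip, and $\varphi(0)=B_v(0)=1$.

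The last claim uses a standard Jensen argument (*18*). Write $Y=\vartheta+\varepsilon$, where $\varepsilon$ is independent of $\vartheta$ and has the $N(0,\sigma^2)$ density $\phi_\sigma$. With $f=f_{uv}$,

$$\frac{f'(y)}{f(y)}=-\frac{\mathbb E[\varepsilon\mid Y=y]}{\sigma^2},\qquad \mathbb E\big[e^{\varepsilon^2/2\sigma^2}\mid Y=y\big]=\frac{\phi_\sigma(0)}{f(y)} .$$

Hence $\tfrac12\sigma^2(f'/f)^2\le\log(\phi_\sigma(0)/f)$. Since $f(y)\ge c\,e^{-y^2/\sigma^2}$ for some $c>0$, the ratio $f'/f$ grows at most linearly. The same holds for $\tilde f$. □

Call $P$ and $\tilde P$ *compatible* if

$$\tilde J_{uv}(s,y)=w_{uv}(y)J_{uv}(s,y)\quad\text{for all } s,y \text{ and all ordered edges.}\tag{S1}$$

Equivalently, on each edge the completed-trial law under $\tilde P$ has density $w_{uv}(Y)$ relative to that under $P$.

**Lemma S2 (continuation).** *Suppose that, for one orientation of each edge and for each $s$, the functions $c_{uv}(s\mid\cdot)$ and $\tilde c_{uv}(s\mid\cdot)$ agree on a set of positive Lebesgue measure. Then $P$ and $\tilde P$ are compatible. In particular, this holds when they produce the same published laws.*

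*Proof.* The entire function $\tilde fJ(s,\cdot)-f\tilde J(s,\cdot)$ vanishes on a set of positive measure, hence everywhere. The other orientation follows from $X_v=X_u-Y$.

If the published laws agree, then for each $s$ we have $\pi J(s,\cdot)/\mathbb E\pi=\tilde\pi\tilde J(s,\cdot)/\tilde{\mathbb E}\tilde\pi$ almost everywhere. On $\{\pi>0\}$, divide this by the same identity at $s=0$. □

In the next three lemmas, $P$ and $\tilde P$ are compatible and $u$ is a vertex with two neighbors, labeled 1 and 2. We abbreviate $J_j=J_{uj}$, and likewise $f_j$, $w_j$ and $\ell_j$.

**Lemma S3 (cancelling the shared arm).** *If $\int|g_j|f_j<\infty$ for $j=1,2$, then*

$$p_1*g_1=p_2*g_2\ \text{ a.e.}\iff \tilde p_1*(g_1/w_1)=\tilde p_2*(g_2/w_2)\ \text{ a.e.}$$

*Proof.* Let $A$ and $\tilde A$ be the differences of the two sides in the left and right statements. We have

$$\iint p_u(x)p_j(x-y)|g_j(y)|\,dx\,dy=\int|g_j|f_j=\int|g_j/w_j|\,\tilde f_j<\infty .$$

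So the convolutions exist almost everywhere, and $p_uA$ and $\tilde p_u\tilde A$ are integrable. By (S1), $\int J_jg_j\,dy=\int\tilde J_j\,(g_j/w_j)\,dy$. Subtracting the case $j=2$ from $j=1$ gives

$$\varphi(s)\int e^{isx}p_u(x)A(x)\,dx=\tilde\varphi(s)\int e^{isx}\tilde p_u(x)\tilde A(x)\,dx .$$

Both integrals are continuous in $s$, and $\varphi,\tilde\varphi$ have isolated zeros. So one integral vanishes identically if and only if the other does. Fourier uniqueness and the positivity of $p_u,\tilde p_u$ finish the proof. □

The weights $w_j$ may grow too fast to have Fourier transforms. Their logarithmic derivatives are tempered by Lemma S1, so we pass to those. Write $\hat\ell_j$ for the distributional Fourier transform, in the variable $\lambda$.

**Lemma S4 (the two-comparison identity).** *For every real $\omega$,*

$$B_2(\omega)B_1(\omega+\lambda)\,\hat\ell_1=B_1(\omega)B_2(\omega+\lambda)\,\hat\ell_2 .\tag{S2}$$

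*Proof.* Take $g_1=B_2(\omega)e_\omega$ and $g_2=B_1(\omega)e_\omega$, so that $p_1*g_1=p_2*g_2$. With $h_j=g_j/w_j$, Lemma S3 gives $\tilde p_1*h_1=\tilde p_2*h_2$.

We differentiate this equality. Note that $h_j'=(i\omega-\ell_j)g_j/w_j$, so $h_j$ and $h_j'$ are integrable against $\tilde f_j$. For $\chi\in C_c^\infty(\mathbb R)$ put $k_j(y)=\int\chi(x)\tilde p_j(x-y)\,dx$. Then $k_j'(y)=\int\chi'(x)\tilde p_j(x-y)\,dx$. Because $|\chi|+|\chi'|\le C\tilde p_u$, we have $|k_j|+|k_j'|\le C\tilde f_j$. Thus $h_jk_j$ and its derivative are integrable, and $\int(h_jk_j)'=0$. By Fubini's theorem,

$$\int\chi\,(\tilde p_j*h_j')=-\int\chi'\,(\tilde p_j*h_j).$$

The right side does not depend on $j$. Hence $\tilde p_1*h_1'=\tilde p_2*h_2'$ almost everywhere.

Now apply Lemma S3 in the other direction, to the functions $(i\omega-\ell_j)g_j$. After removing the terms in $i\omega$, we obtain $p_1*(\ell_1g_1)=p_2*(\ell_2g_2)$. Multiplication by $e_{-\omega}$ gives

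$$B_2(\omega)\,(e_{-\omega}p_1)*\ell_1=B_1(\omega)\,(e_{-\omega}p_2)*\ell_2 .$$

Each $e_{-\omega}p_j$ is Schwartz with transform $B_j(\omega+\lambda)$. Taking Fourier transforms yields (S2). □

**Lemma S5 (a dichotomy).** *Let $\rho=B_2/B_1$ and $\tilde\rho=\tilde B_2/\tilde B_1$.*

*(i) $\hat\ell_1$ and $\hat\ell_2$ have the same support $S$, and every nonzero point of $S$ is a period of $|\rho|$.*

*(ii) If $p_2=p_1(\cdot-b)$ for some $b$, then $\ell_2=\ell_1(\cdot+b)$ and $\tilde\rho=\rho$.*

*(iii) Otherwise $\ell_1$ and $\ell_2$ are periodic, with a common period and a common mean. If that mean is zero, then $\tilde\rho=\rho$.*

*Proof.* (i) Fix $\lambda_0\in\mathbb R$. Call $\omega$ *good* if $B_1B_2$ is nonzero at both $\omega$ and $\omega+\lambda_0$. All real $\omega$ outside a discrete set are good. For good $\omega$, (S2) says that near $\lambda_0$

$$\hat\ell_1=m_\omega\,\hat\ell_2,\qquad m_\omega(\lambda)=\rho(\omega+\lambda)/\rho(\omega),$$

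where $m_\omega$ is smooth and nonzero. So the supports agree. For two good points $\omega$ and $\omega^\ast$,

$$(m_\omega-m_{\omega^\ast})\,\hat\ell_2=0\quad\text{near }\lambda_0.\tag{S3}$$

If $\lambda_0\in S$, this forces $m_\omega(\lambda_0)=m_{\omega^\ast}(\lambda_0)$. Hence there is a constant $\kappa\neq0$ with

$$\rho(\omega+\lambda_0)=\kappa\,\rho(\omega)\quad\text{for all good }\omega.\tag{S4}$$

The function $|\rho|$ is even. Applying (S4) at $\omega$ and at $-\omega-\lambda_0$ therefore gives $|\kappa|=1$.

(ii) Here $J_2(s,y)=J_1(s,y+b)$. By (S1), $\tilde J_2(s,y)/w_2(y)=\tilde J_1(s,y+b)/w_1(y+b)$. Cancel $\tilde\varphi$, invert the Fourier transform in $s$, and cancel $\tilde p_u$. This leaves

$$\tilde p_2(x-y)/w_2(y)=\tilde p_1(x-y-b)/w_1(y+b).$$

Integration over $x$ gives $w_2(y)=w_1(y+b)$, and then $\tilde p_2=\tilde p_1(\cdot-b)$. Both claims follow.

(iii) The function $L=\rho'/\rho$ is meromorphic in a strip. If it were constant, then $\rho(\omega)=e^{c\omega}$. The constant $c$ would be imaginary because $|\rho|$ is even, and we would be in case (ii). So $L$ is nonconstant, and its real periods form a discrete subgroup $\Lambda$ of $\mathbb R$. By (S4), $S\subseteq\Lambda$.

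Let $\lambda_0\in S$. For good $\omega$, the derivative of $m_\omega$ at $\lambda_0$ is $\kappa L(\omega+\lambda_0)$. Since $L$ is nonconstant, we can choose good $\omega,\omega^\ast$ for which $m_\omega-m_{\omega^\ast}$ has a simple zero at $\lambda_0$. Then (S3) gives $(\lambda-\lambda_0)\hat\ell_2=0$ near $\lambda_0$. So $\hat\ell_2$ is a point mass there, and $\hat\ell_1$ is $\kappa$ times that point mass.

Choose $h>0$ with $e^{ih\lambda}=1$ on $\Lambda$. Then $(e^{ih\lambda}-1)\hat\ell_j=0$, so both $\ell_j$ have period $h$. The mean of $\ell_j$ over a period is a fixed multiple of the mass of $\hat\ell_j$ at $0$. These masses agree: if $0\in S$ then $\kappa=1$ there, and otherwise both vanish.

If the common mean is zero, then $w_1$ and $w_2$ have period $h$. Take $g_1=\tilde B_2(\omega)w_1e_\omega$ and $g_2=\tilde B_1(\omega)w_2e_\omega$ in Lemma S3. The right-hand statement holds, so

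$$\tilde B_2(\omega)\,(e_{-\omega}p_1)*w_1=\tilde B_1(\omega)\,(e_{-\omega}p_2)*w_2 .$$

Average over a period, writing $\bar w_j>0$ for the mean of $w_j$:

$$\tilde B_2(\omega)B_1(\omega)\,\bar w_1=\tilde B_1(\omega)B_2(\omega)\,\bar w_2 .$$

Setting $\omega=0$ gives $\bar w_1=\bar w_2$, and hence $\tilde\rho=\rho$. □

**Lemma S6 (going around the network).** *Let $P$ and $\tilde P$ be compatible. Either no $\ell_{uv}$ is periodic, or all are. In the second case the mean of $\ell_{uv}$ is a number $t_u$ that depends only on $u$, and $t_v=-t_u$ on every edge. If $G$ has an odd cycle, then $\tilde B_v/B_v$ is the same function for all $v$.*

*Proof.* Reversing an edge gives $\ell_{vu}(y)=-\ell_{uv}(-y)$, which preserves periodicity and negates the mean. By Lemma S5(ii) and (iii), two edges leaving the same vertex are either both nonperiodic or both periodic with equal means. Connectedness gives the first two claims.

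Now let $G$ have an odd cycle. If no $\ell_{uv}$ is periodic, every pair of edges at a vertex falls under Lemma S5(ii). If all are periodic, alternation around the odd cycle gives $t_u=0$ on that cycle, and hence everywhere. In both cases Lemma S5 gives $\tilde\rho=\rho$ for every pair of edges at a vertex. Thus $\tilde B_v/B_v$ agrees at any two vertices with a common neighbor, and so at the ends of any even walk. Any two vertices are joined by such a walk. □

**Proof of Theorem 1.** (a) Populations with the same published laws are compatible by Lemma S2. Lemma S6 then gives $\tilde\psi_u/\tilde\psi_v=\psi_u/\psi_v$. The derivatives of the logarithm at zero give the differences of cumulants, the first of which is $\Delta_{uv}$.

(b) Tilting $\xi_v$ by $e^{\pm tx}$ tilts $\theta_v$ and shifts $\varepsilon_v$ by $\pm t\sigma_v^2$. Absorbing that shift into $\theta_v$ shows that $P^t$ satisfies Assumption 1 for small $|t|$. On an edge directed from $V_+$ to $V_-$, the completed-trial law under $P^t$ has density $w(Y)\propto e^{tY}$ relative to that under $P$. The rule $\pi/w$ therefore reproduces the published law. The derivative of $\Delta_{uv}(P^t)$ in $t$ is the sum of the variances of $\xi_u$ and $\xi_v$ under $P^t$, which is positive.

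For the last claim, pair $P^t$ with the probabilities $\min\{\pi/(mw),1\}$. The resulting published law has density proportional to $\min(\pi,mw)$ relative to the completed-trial law under $P$. As $m\to\infty$, it converges in total variation to the published law of $(P,\pi)$. So does the law of any finite sample, and the coverage inequality passes to the limit. □

**Proof of Theorem 2.** Let $\tilde P$ produce the same published laws, so that it is compatible with $P$. Each $\ell_{uv}$ is real, so the support of its transform is symmetric and is unchanged by reversing the edge. By Lemma S5(i) and connectedness, all edges share one support $S$.

A nonzero point of $S$ would be a period of $|B_2/B_1|$ for every two vertices with a common neighbor. Multiplying these ratios along an even walk would contradict aperiodicity. Hence $S\subseteq\{0\}$.

For the same reason, some pair of edges at a vertex falls under Lemma S5(iii), since case (ii) gives $|\rho|\equiv1$. By Lemma S6, every $\ell_{uv}$ is periodic. A periodic function with spectrum in $\{0\}$ is constant, so

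$$w_{uv}(y)\propto e^{t_uy},\qquad t_v=-t_u\ \text{ on every edge.}$$

With an odd cycle, all $t_u$ vanish and $w_{uv}\equiv1$, so the completed-trial laws agree. The normalized rule is the published density of $Y$ divided by $f_{uv}$, so it agrees too.

In the bipartite case, $t_v=\pm t$ on $V_\pm$. The tilts can be normalized because $\int w_{uv}f_{uv}=1$, so the completed-trial laws are those of $P^t$. Reweighting a nondegenerate law by a strictly monotone function changes its mean. Equality of $\mathbb E X_v$ for one $v$ therefore forces $t=0$. □

## S2. Proof of Theorem 3

**Coverage.** Under the true population $P$, each inner integral in $D(P,\hat\nu)$ is an average of $n$ independent terms. By Assumption 2 they have mean zero, and their second moments are at most 1. Thus $\mathbb E D(P,\hat\nu)\le|E|/n$, and Markov's inequality gives coverage.

**Length.** Let $G$ have an odd cycle. Write $\|\cdot\|$ for the supremum distance between bivariate distribution functions, maximized over edges. Write $\nu^{P,\pi}$ for the published laws.

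We claim that for each $\eta>0$ there is $\delta>0$ with the following property. For all $(P,\pi)\in\mathcal M_K$, all $Q\in\mathcal P_K$ and all probability measures $\nu=(\nu_e)$,

$$\|\nu-\nu^{P,\pi}\|\le\delta\ \text{ and }\ D(Q,\nu)\le\delta\quad\Longrightarrow\quad|\Delta_{uv}(Q)-\Delta_{uv}(P)|\le\eta.\tag{S5}$$

Suppose not, and take counterexamples $(P_m,\pi_m,Q_m,\nu_m)$ with $\delta=1/m$. The moment bounds give tightness. Along a subsequence, the latent laws converge weakly and the noise levels converge, with limits $P,Q\in\mathcal P_K$. The means converge by uniform integrability. Along a further subsequence, each rule converges weak-* in $L^\infty$ to a function $\pi$ with values in $[0,1]$.

For either sequence of populations, the densities $p_v$ are bounded by $K$ and converge pointwise. They converge in $L^1$ by Scheffé's lemma. For each $s$, the functions $J_e(s,\cdot)$ therefore converge both uniformly and in $L^1$. The limiting $f_e$ is continuous and positive, so $c_e(s\mid\cdot)$ converges uniformly on compact sets.

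It follows that $\int\pi_ef_e\ge1/K$. It also follows that the characteristic functions of $\nu^{P_m,\pi_m}$ converge to those of $\nu^{P,\pi}$. Hence $\nu_m\to\nu^{P,\pi}$ weakly.

The inner integrals in $D(Q_m,\nu_m)$ are bounded by 2, and they converge to

$$\frac{\int e^{iry}\{c_e^P(s\mid y)-c_e^Q(s\mid y)\}\,\pi_e(y)f_e(y)\,dy}{\int\pi_ef_e},$$

where $f_e$ is computed under $P$. By dominated convergence this limit vanishes for almost every $(s,r)$, and by continuity it vanishes for all $(s,r)$. So for each $s$, $c_e^P(s\mid\cdot)=c_e^Q(s\mid\cdot)$ almost everywhere on $\{\pi_e>0\}$. Lemmas S2 and S6 give $\Delta_{uv}(Q)=\Delta_{uv}(P)$. This contradicts the choice of the sequence and proves (S5).

The distance $\|\hat\nu-\nu^{P,\pi}\|$ tends to zero in probability, uniformly over all sampling laws (*19*). By (S5), the length of $I_n$ is at most $2\eta$ with probability tending to one, uniformly over $\mathcal M_K$. The length never exceeds $4K$, so its expectation tends to zero uniformly.

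**Lower bound.** Let $\mu=0$ and all $\sigma_v=1$. Under $P$ let $\theta_v=\pm\tfrac14$ on $V_\pm$, and under $\tilde P$ reverse the signs. On each edge, the average of the arms is $N(0,\tfrac12)$ and independent of $Y$ under both populations. The densities $f,\tilde f$ of $Y$ are those of $N(\pm\tfrac12,2)$.

Use the rules $\min(1,\tilde f/f)$ and $\min(1,f/\tilde f)$. They give identical published laws, with publication rate $2\Phi(-1/\sqrt8)>\tfrac12$, so both models lie in $\mathcal M_K$. A valid interval must contain both $\tfrac12$ and $-\tfrac12$ with probability at least $1-2\alpha$. □

## S3. Proof of Theorem 4

(a) On the edge $e=(u,v)$, the variable $X_u-b_eY=(1-b_e)X_u+b_eX_v$ is normal with positive variance and is independent of $Y$. Its mean is $(Hd)_e$. The published trials therefore follow a normal linear regression of $X_u$ on $Y$ with slope $b_e$ and intercept $(Hd)_e$. The published $Y$ is nondegenerate, so $H$ and $Hd$ are identified.

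Conversely, if $Hz=0$, then $N(d+z,\Sigma)$ has the same conditional laws given $Y$. The rules $\pi f/\tilde f$ then reproduce the published laws. Finally, $H\mathbf 1=\mathbf 1$, so a nonzero element of $\ker H$ is nonconstant and changes some difference.

(b) Suppose all $b_e\in(0,1)$ and $Hz=0$. Across each edge, the coordinates of $z$ have opposite signs or both vanish. An odd cycle and connectedness force $z=0$. This applies to $\Sigma=I$. Hence the rational function $\Sigma\mapsto\det(H^\top H)$ is not identically zero, and it vanishes only on a null set.

For a triangle, let $O$ be the orthogonal projection of the origin onto the affine plane through the centered arms. This is their minimum-variance affine combination. The centered variable $(1-b_e)X_u+b_eX_v$ is the foot of the perpendicular from the origin to the line of side $e$, and so it is also the foot from $O$. The rows of $H$ are the barycentric coordinates of the three feet. Thus $H$ is singular exactly when the feet are collinear. By the Wallace–Simson theorem (*20*), the feet of the perpendiculars from a point in the plane of a triangle to its sides are collinear exactly when that point lies on the circumcircle.

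(c) The true regression line takes the value $d_u$ at $y=d_u-d_v$. So $T_e(d)$ is the usual Student statistic for the height of a regression line at a fixed point. Given the contrasts, these statistics are independent $t_{n-2}$ variables, which gives exact coverage.

With bounded rules, the published contrasts have finite positive variances. Let $\hat H$ be $H$ with $\hat b_e$ in place of $b_e$. Then $\hat H-H$ and $\hat a-\hat Hd$ are $O_P(n^{-1/2})$. The numerator of $T_e(z)$ is $(\hat a-\hat Hz)_e$. Hence, uniformly over $z\in\mathcal C_n$,

$$|\hat H(z-d)|\le O_P(n^{-1/2})\,(1+|z-d|).$$

The smallest singular value of $\hat H$ converges to a positive limit. Therefore $\sup_{z\in\mathcal C_n}|z-d|=O_P(n^{-1/2})$. □
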